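\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\allowdisplaybreaks
\begin{document}

\title{Necessary and Sufficient Conditions for Finite Time Stabilization of Linear Systems With Unknown Time-Varying State Delays, With Applications to Pinning Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay-free feedback is known to give finite time stability (FnTSta) of a delayed linear system when every coordinate has its own actuator. This paper determines when that is possible for an arbitrary input matrix and unknown asynchronous time-varying state delays. The test consists of controllability and a recursion of subspaces that ends in at most $n$ steps, where $n$ is the state dimension. If the test is passed, one explicit memoryless discontinuous feedback gives global FnTSta for all measurable delays, possibly unbounded, whose delayed times tend to infinity. If it is failed, no causal controller can guarantee settling, even when it measures the delays and they are H\"older continuous and arbitrarily close to known constants. For delays in $[0,\tau]$ and initial functions in a ball, the infimum of the worst-case settling time is $(r-1)\tau$, where $r$ is the length of the recursion. A single adaptive gain, which uses no information on the delays, also gives FnTSta. We further obtain exact tests for continuous feedback and, for controllers that may measure the delays, for Lipschitz and for smooth delays. The four tests are all different. Finally, the results are applied to networks in which only some nodes are controlled.
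\end{abstract}

\section{Introduction}
Finite time stability (FnTSta) requires the state to reach the equilibrium exactly, after a finite settling time \cite{BB}. For a linear system without delays, it can be achieved by feedback precisely when the system is controllable; see \cite{Korobov,PEP} for constructions. A state delay changes the problem, because the past keeps acting after the state has arrived at zero. Efimov et al.\ \cite{Efimov} derived a necessary condition from this effect and refuted earlier stability criteria.

The starting point of this paper is the work of Liu \cite{Liu}. It raises two questions, which we put as follows.

{\bf Problem 1: Which delayed systems can be given FnTSta by a feedback that does not use the delay?}

{\bf Problem 2: Can the gain of such a feedback be found by a simple adaptive rule?}

In \cite{Liu}, both are treated for systems with an actuator in every coordinate. The delays may be asynchronous, unbounded and not differentiable. The proofs use a two-phases-method (2PM), see also \cite{WangChen}: a linear term brings the state into a ball, and a sign term then dominates the delayed terms. The adaptive rule needs a known bound on the delays. The pinning controller has a sign term at every node, and the delay-free pinning schemes of \cite{LLC} likewise have a nonlinear term at every node.

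Other related works cover particular structures. Sliding mode control can dominate delayed terms that enter through the input matrix \cite{RGP}. Nekhoroshikh et al.\ \cite{Nek} treat integrator chains whose delayed term is multiplied by a function of the present state. For known delays there are null controllability results \cite{OP} and finite time controllers with memory \cite{Kar,Moulay}. Recently, Zhang, Fridman and Wang \cite{ZFW} obtained fixed time stabilization of nilpotent systems with unknown constant input or measurement delays, and of single integrators with fast-varying measurement delays. To our knowledge, no necessary and sufficient condition is known for unknown time-varying state delays.

We consider the general linear system
\begin{align}\label{sys}
\dot x(t)=Ax(t)+\sum_{j=1}^qD_jx(t-\pi_j(t))+Bu(t),
\end{align}
where $x\in\R^n$, $u\in\R^m$, and $B$ has full column rank. The contributions are as follows.

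{\bf (1): Problem 1 is solved for (\ref{sys}) when the delays need not be differentiable.} A finite linear algebra test decides whether a memoryless feedback exists (Theorem \ref{main}). When none exists, memory, time-varying gains and measurement of the delays do not help either.

{\bf (2): The optimal settling time is found.} For delays in $[0,\tau]$ and initial functions in a ball, its infimum is an integer multiple of $\tau$, computed by the same test (Theorem \ref{time}).

{\bf (3): Problem 2 is solved for every system that passes the test.} One bounded scalar gain suffices. The controller uses a layered structure of the plant, but no delay bound and no bound on the remaining couplings, which may be nonlinear (Theorem \ref{adapt}).

{\bf (4): The role of regularity is identified.} Theorem \ref{cont} decides when the feedback can be continuous. Theorem \ref{reg} decides when settling is possible under Lipschitz delays and under smooth delays, for controllers that may measure the delays.

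Several tools are borrowed. The subspaces $\cV,\cS,\cR$ below are classical \cite{Wonham,Morse}, as is their relation to feedforward of a disturbance and its derivatives \cite{Willems}. The implicit Lyapunov function goes back to \cite{Korobov,PEP}. The adaptive argument follows the pattern of high-gain adaptive control \cite{Ilchmann}, and Appendix C uses the idea of a flat output \cite{FM}. The new ingredients are the recursion, a perturbation argument on the delay that applies to every causal controller, and a choice of gains that makes 2PM work for coupled layers.

Section \ref{theory} develops the theory. Section \ref{net} applies it to pinning synchronization. Section \ref{ex} gives two examples, and Section \ref{con} concludes.

\section{Theory of finite time stabilization with unknown delays}\label{theory}
\subsection{Model and definitions}
Initial functions are bounded and continuous on $(-\infty,0]$, with the supremum norm.

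\begin{asu}\label{as1}
The delays are measurable and $0\le\pi_j(t)\le\bar\pi(t)$, where $\bar\pi$ is continuous and $t-\bar\pi(t)\to+\infty$.
\end{asu}

The controller does not know $\bar\pi$. We write $\|z\|_t=\max_{t-\bar\pi(t)\le s\le t}|z(s)|$.

\begin{mydef}
A memoryless feedback is a locally bounded Borel function $u=\alpha(x)$, with solutions understood in the sense of Filippov. It gives FnTSta if, for all delays satisfying Assumption \ref{as1}, the origin is Lyapunov stable and every solution extends to $[0,\infty)$ and vanishes for all large $t$.
\end{mydef}

The negative results use much smaller classes of delays. Fix any $h=(h_1,\dots,h_q)$ and $\delta$ with $0<\delta<h_*:=\min_jh_j$.
\begin{itemize}
\item $\cP_0$ consists of the delays $\pi=(\pi_1,\dots,\pi_q)$ with $|\pi_j(t)-h_j|<\delta$ that are locally H\"older continuous with every exponent less than $1$.
\item $\cP_1$ consists of those in $\cP_0$ whose components have Lipschitz constant at most $\delta$.
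\item $\cP_\infty$ consists of those in $\cP_1$ that are $C^\infty$.
\end{itemize}

\begin{mydef}
Fix an initial function and a class $\cP$ of delays. A causal controller for $\cP$ is a set of solutions $(\pi,u,x)$ of (\ref{sys}) on $[0,\infty)$, called runs, with $\pi\in\cP$ and $u\in L^1_{\rm loc}$, such that:

(C1) Every $\pi\in\cP$ occurs in a run. If $(\pi,u,x)$ is a run and $\pi'\in\cP$ equals $\pi$ on $[0,t]$, then some run $(\pi',u',x')$ agrees with $(\pi,u,x)$ on $[0,t]$.

(C2) A triple that agrees with some run on each interval $[0,t]$ is a run.

The controller settles if in every run $x(t)=0$ for all large $t$.
\end{mydef}

Any nonanticipative map $\pi\mapsto u$ is a causal controller. So is the solution set of any feedback, static or dynamic, whose solutions exist and extend to $[0,\infty)$. No uniform bound on the settling time or on $u$ is required.

Let $\cB=\operatorname{im}B$. For a subspace $K$, let $\cV(K)$ be the largest subspace $V\subset K$ with $AV\subset V+\cB$. Let $\cS(K)$ be the smallest subspace $S\supset\cB$ with $A(S\cap K)\subset S$. Put $\cR(K)=\cV(K)\cap\cS(K)$. All three increase with $K$ and are computed by finitely many rank operations. The space $\cR(\R^n)=\cS(\R^n)$ is the reachable subspace of $(A,B)$. The following facts are classical \cite{Wonham,Morse}, and we include the short proof.

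\begin{lem}\label{geo}
Write $\cV,\cS,\cR$ for $\cV(K),\cS(K),\cR(K)$.

(a) $A\cR\subset\cR+\cB$. If $A_F=A+BF$ satisfies $A_F\cR\subset\cR$, then $\cR=\sum_{i\ge0}A_F^i(\cB\cap\cR)$.

(b) There is a linear map $\hat A$ on $\R^n/\cS$ with $[Ay]=\hat A[y]$ for $y\in K$, where $[\cdot]$ denotes the class modulo $\cS$.
\end{lem}
\begin{proof}
We have $A\cR\subset(\cV+\cB)\cap\cS=\cR+\cB$. Let $R'\subset\cR$ be the sum in (a). The space $\cS$ is the limit of $S_0=\cB$, $S_{i+1}=\cB+A_F(S_i\cap K)$, and $S_0\cap\cV\subset R'$. Suppose $S_i\cap\cV\subset R'$, and let $x=b+A_Fs\in\cV$ with $b\in\cB$, $s\in S_i\cap K$. Then $As\in\cV+\cB$, so $s\in\cV$ by maximality. Hence $s\in R'$, $b\in\cB\cap\cV$ and $x\in R'$. This proves (a). The map in (b) is well defined on $(K+\cS)/\cS$ because $A(\cS\cap K)\subset\cS$, and we extend it linearly.
\end{proof}

Define four nested subspaces
\begin{align}\label{W}
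W_c(K)=\cR(K),\quad W_0(K)=\cR(K)+\cB,\quad W_1(K)=\cR(K)+\cB+A(\cB\cap K),\quad W_\infty(K)=\cS(K).
\end{align}
For $\nu\in\{c,0,1,\infty\}$, consider the recursion
\begin{align}\label{rec}
K_0=\{0\},\qquad K_{k+1}=\{x:\ D_jx\in W_\nu(K_k)\ \text{for all } j\}.
\end{align}
The sequence $K_k$ increases. Hence $K_{n+1}=K_n$, and $D_jK_k\subset W_\nu(K_k)$ for all $j$ and $k$.

\begin{mydef}
Condition $(\mathrm G_\nu)$ holds if $(A,B)$ is controllable and $K_n=\R^n$ in (\ref{rec}). In that case $r$ denotes the least $k$ with $K_k=\R^n$.
\end{mydef}

\subsection{The criterion and the optimal settling time}
\begin{thm}\label{main}
For system (\ref{sys}) and any choice of $h$ and $\delta$, the following are equivalent.

(i) Condition $(\mathrm G_0)$ holds.

(ii) Some memoryless feedback gives FnTSta.

(iii) For every initial function, some causal controller for $\cP_0$ settles.
\end{thm}

\begin{thm}\label{time}
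Suppose $(\mathrm G_0)$ holds, and let $\tau>0$. Then $r\le m$, and:

(a) For all $\rho,\epsilon>0$ there is a feedback as in (ii) such that $x(t)=0$ for $t\ge(r-1)\tau+\epsilon$, whenever all $\pi_j\le\tau$ and the initial function has norm at most $\rho$.

(b) Let $T<(r-1)\tau$, and let $x(0)$ lie outside the proper subspace $K_{r-1}$. Every causal controller for the continuous delays with values in $[0,\tau]$ has a run that does not vanish identically on $[T,\infty)$.
\end{thm}

\begin{rem}
For $B=I$, as in \cite{Liu}, we get $K_1=\R^n$ and $r=1$. In general, once the state has stayed in $K_{k+1}$ for a whole delay interval, the delayed terms lie in $\cR(K_k)+\cB$. The input can dominate their part in $\cB$ and confine the state to $\cR(K_k)\subset K_k$. Theorems \ref{main} and \ref{time} say that no controller can improve on this descent.
\end{rem}

The next two subsections prove both theorems.

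\subsection{Sufficiency by using 2PM}
We construct the feedback for a class of systems that also contains nonlinear networks. Let $z=(z_1,\dots,z_r)\in\R^n$, with each layer split into blocks $z_k=(z_{k,1},\dots,z_{k,n_k})$. A system is \emph{layered} if
\begin{align}\label{lay}
\dot z_{k,1}=v_k+d_{k,1},\qquad \dot z_{k,i}=C_{k,i}z_{k,i-1}+d_{k,i}\quad(2\le i\le n_k),
\end{align}
where the $v_k$ are the inputs, each $C_{k,i}$ has full row rank, and for some constant $L$
\begin{align}\label{dbound}
|d_{k,1}(t)|\le L\|z\|_t,\qquad |d_{k,i}(t)|\le L\sum_{i'\ge i}|z_{k,i'}(t)|+L\sum_{l>k}\|z_l\|_t\quad(i\ge2).
\end{align}
We write (\ref{lay}) as $\dot z_k=A_kz_k+B_kv_k+d_k$. The matrix $A_k$ is nilpotent, and $(A_k,B_k)$ is controllable. Through $d_{k,1}$, every layer may act on every other layer.

\begin{lem}\label{normal}
Under $(\mathrm G_0)$, system (\ref{sys}) is layered, with $r\le m$ layers, after linear changes of state and input.
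\end{lem}
\begin{proof}
Let $R_k=\cR(K_k)$. Then $0=R_0\subset\dots\subset R_r=\R^n$ and $D_jR_k\subset R_{k-1}+\cB$. The inclusions are strict: $R_{r-1}\subset K_{r-1}\ne\R^n$, and $R_k=R_{k-1}$ with $k<r$ would make (\ref{rec}) stop at $K_k$. By Lemma \ref{geo}(a), we can define $F$ on a basis adapted to the chain so that $A_FR_k\subset R_k$ for all $k$. The same lemma shows that $\cB\cap R_k$ increases strictly, so $r\le m$.

Let $X_{k,1}$ be a complement of $\cB\cap R_{k-1}$ in $\cB\cap R_k$. Put $Y_{k,1}=R_{k-1}\oplus X_{k,1}$ and
\[
Y_{k,i}=Y_{k,i-1}+A_FY_{k,i-1}=Y_{k,i-1}\oplus X_{k,i},
\]
where $X_{k,i}$ is any complement. By Lemma \ref{geo}(a), this sequence ends at $R_k$. Thus $\R^n=\bigoplus_{k,i}X_{k,i}$ and $\cB=\bigoplus_kX_{k,1}$. Let $z_{k,i}$ and $v_k$ be the coordinates of $x$ and $Bu$ in these sums.

Let $i\ge2$. The $(k,i)$ components of $Ax$ and $A_Fx$ agree. They depend only on the $z_{k,i'}$ with $i'\ge i-1$ and the $z_l$ with $l>k$. The coefficient of $z_{k,i-1}$ is surjective, since $Y_{k,i}=Y_{k,i-1}+A_FX_{k,i-1}$. The $(k,i)$ component of $D_jx$ vanishes for $x\in R_k$, so it depends only on the $z_l$ with $l>k$. This gives (\ref{lay}) and (\ref{dbound}).
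\end{proof}

Let $\Gamma_k=\operatorname{diag}(I,2I,\dots,n_kI)$, and define $P_k>0$ by
\[
P_k^{-1}=\int_0^\infty G_k(s)\,ds,\qquad G_k(s)=e^{-s}e^{-A_ks}B_kB_k^Te^{-A_k^Ts}.
\]
Then
\begin{align}\label{P}
P_kA_k+A_k^TP_k-P_kB_kB_k^TP_k=-P_k,\qquad P_k\Gamma_k+\Gamma_kP_k\ge P_k.
\end{align}
The identity follows by integrating $G_k'$. For the inequality, the $(i,i')$ block of $G_k(s)$ is a constant matrix times $e^{-s}s^{i+i'-2}$, so $\Gamma_kP_k^{-1}+P_k^{-1}\Gamma_k=\int_0^\infty(1+s)G_k(s)\,ds$.

The feedback has one gain $\kappa\ge1$. Put
\[
\varepsilon_1=1/\kappa,\qquad \varepsilon_{k+1}=\varepsilon_k^{\,n+1},\qquad \mu=1/\varepsilon_{r+1}.
\]
For $V>0$, let $\overline V=\max(1,V)$, $\underline V=\min(1,V)$ and $T_k(V)=\mu\overline V(\varepsilon_k\underline V)^{\Gamma_k}$. For $z_k\ne0$, define $V_k$, $y_k$ and the control by
\begin{align}\label{fb}
y_k=T_k(V_k)^{-1}z_k,\qquad y_k^TP_ky_k=1,\qquad v_k=-\mu\overline V_kB_k^TP_ky_k.
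\end{align}
For $z_k=0$, put $V_k=0$ and $v_k=0$.

By (\ref{P}), the logarithm of $y_k^TP_ky_k$ has slope at most $-1$ as a function of $\log V_k$. Hence $V_k$ is uniquely defined, continuous in $(z_k,\kappa)$, and locally Lipschitz where $z_k\ne0$. The control is continuous where $z_k\ne0$, bounded for $V_k\le1$, and linear in $z_k$ for $V_k\ge1$. Its Filippov regularization is therefore upper semicontinuous with compact convex values and linear growth. By the usual approximation and compactness argument, closed-loop solutions of (\ref{sys}) exist, and by Gronwall's inequality they all extend to $[0,\infty)$.

\begin{rem}
For a scalar system, (\ref{fb}) is $v=-\max(\mu,\kappa|z|)\operatorname{sign}z$. It is thus a counterpart of the two-term controller of \cite{Liu}.
\end{rem}

To cover the adaptive case at the same time, we allow $\kappa(t)\ge1$ to be any Lipschitz function that is constant for $t\le0$ and satisfies $0\le\dot\kappa\le1$.

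\begin{lem}\label{est}
Where $V_k(t)>0$, let
\[
E_k(t)=\underline V_k+\frac{\max_l\|V_l\|_t}{\overline V_k}+\frac{\max_{l>k}\|V_l\|_t}{\overline V_k\,\underline V_k^{\,n}},
\]
with the last term zero for $k=r$. There are constants $c>0$ and $\kappa^*\ge1$, depending only on $L$ and the pairs $(A_k,B_k)$, such that for almost every such $t$
\begin{align}\label{key}
E_k(t)\le5\kappa(t)/\kappa^*\quad\Longrightarrow\quad\dot V_k(t)\le-c\kappa(t).
\end{align}
\end{lem}
\begin{proof}
Below, $C$ denotes constants depending only on the pairs $(A_k,B_k)$. Put $\lambda=\varepsilon_k\underline V_k\le1$ and $T=T_k(V_k)$. Since $\lambda^{-\Gamma_k}A_k\lambda^{\Gamma_k}=\lambda^{-1}A_k$ and $\lambda^{-\Gamma_k}B_k=\lambda^{-1}B_k$,
\[
\dot y_k=\lambda^{-1}(A_k-B_kB_k^TP_k)y_k+T^{-1}d_k-\Big(\frac{d}{dt}\log(\mu\overline V_k)\Big)y_k-\frac{\dot\lambda}{\lambda}\Gamma_ky_k.
\]
Multiply by $2\lambda y_k^TP_k$. Use $y_k^TP_k\dot y_k=0$, (\ref{P}), $\dot\mu\ge0$ and $|\dot\varepsilon_k|/\varepsilon_k\le C$. We obtain, almost everywhere,
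\begin{align}\label{dV}
a\lambda\dot V_k/V_k\le-1+C\lambda+C\sum_i\frac{\lambda^{1-i}|d_{k,i}|}{\mu\overline V_k}.
\end{align}
Here $a=2$ if $V_k\ge1$, and $a=y_k^T(P_k\Gamma_k+\Gamma_kP_k)y_k\in[1,C]$ otherwise. On the set where $V_k=1$, the derivatives of $V_k,\overline V_k,\underline V_k$ vanish almost everywhere, so (\ref{dV}) holds there too.

From (\ref{fb}), $|z_{k,i'}|\le C\mu\overline V_k\lambda^{i'}$ and $|z_l|\le C\mu\varepsilon_lV_l$. The product $\mu\varepsilon_l$ is a positive power of $\kappa$, so it does not decrease in time. Therefore
\[
\|z_l\|_t\le C\mu(t)\varepsilon_l(t)\|V_l\|_t.
\]
Insert these bounds into (\ref{dbound}). Note that $\lambda\le\underline V_k/\kappa$ and $\varepsilon_l\le1/\kappa$, and that for $l>k$
\[
\lambda^{1-i}\varepsilon_l\le\lambda^{-n}\varepsilon_k^{\,n+1}\le\underline V_k^{-n}/\kappa.
\]
Hence the right side of (\ref{dV}) is at most $-1+C_0E_k/\kappa$, with $C_0=C(1+L)\ge1$. Take $\kappa^*=10C_0$. Since $V_k/\lambda=\overline V_k/\varepsilon_k\ge\kappa$, (\ref{key}) follows.
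\end{proof}

\begin{thm}\label{layered}
For a layered system, (\ref{fb}) with any constant $\kappa\ge\kappa^*$ gives FnTSta.
\end{thm}
\begin{proof}
We keep the variable gain of Lemma \ref{est}.

{\bf Phase I:} Suppose $\kappa(t_0)\ge\kappa^*$. We show that $\max_l\|V_l\|_t\le1$ for all large $t$.

If $V_k(t)\ge1$ and $\max_l\|V_l\|_t\le2V_k(t)$, then $E_k\le5$, so (\ref{key}) applies for $t\ge t_0$. Let $\rho\ge1$ bound all $V_l$ on $(-\infty,t_0]$. If some $V_k$ were the first to reach a level in $(\rho,2\rho)$, it would be decreasing just before that time, which is impossible. Thus all $V_l\le\rho$ forever.

Each $V_k$ now decreases at rate at least $c$ while it exceeds $\rho'=\max(1,\rho/2)$. Since $t-\bar\pi(t)\to\infty$, eventually $\max_l\|V_l\|_t\le\rho'$. Repeating this step finitely often gives the bound $1$.

{\bf Phase II:} Suppose $\max_l\|V_l\|_t\le\min(1,\kappa(t)/\kappa^*)$ for $t\ge t_1$. We show that $z$ vanishes after a finite time.

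Whenever $\|V_l\|_t=0$ for all $l>k$, we have $E_k\le2\kappa/\kappa^*$. This applies to $k=r$ from $t_1$ on. So $z_r$ reaches zero within time $1/(c\kappa(t_1))$ and stays there. By Assumption \ref{as1}, $\|V_r\|_t=0$ for large $t$, and the same argument then applies to $z_{r-1}$. After $r$ steps, $z\equiv0$.

{\bf Lyapunov stability:} Let $0<\theta\le1/(2\kappa^*)$, $\theta_1=\theta$ and $\theta_{k+1}=\theta_k^{n+1}$. If $V_l\le2\theta_l$ for all $l$ up to time $t$, and $V_k(t)\ge\theta_k$, then $E_k\le6\theta\le5/\kappa^*$. By the first-crossing argument of Phase I, the bounds $V_l\le\theta_l$ persist if they hold for the initial function. They do hold when that function is small. Phase II then applies with $t_1=0$ and gives a settling time depending only on $\bar\pi$, $c$ and $r$. Up to that time $\mu$ has a bound independent of $\theta$, and $|z|\le C\mu\theta$.
\end{proof}

Lemma \ref{normal} and Theorem \ref{layered} prove (i)$\Rightarrow$(ii) in Theorem \ref{main}. They also prove Theorem \ref{time}(a). Indeed, $|T_k(1)^{-1}z_k|\le\mu^{-1}\varepsilon_r^{-n}|z_k|\le|z_k|/\kappa$. For large constant $\kappa$, all initial functions in the given ball therefore have $V_l\le1$, and this persists by Phase I. With $\bar\pi=\tau$, Phase II ends by time $(r-1)\tau+r/(c\kappa)$.

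\subsection{Necessity by perturbing the delays}
The idea is to change one delay slightly on one time interval. We show that some such change forces the state out of $K_k$ at a later time, so that the argument can be repeated.

\begin{lem}\label{rough}
Let $g$ be continuous and not constant on an open interval $I$. There is a function $\phi$ with compact support in $I$, H\"older continuous with every exponent less than $1$, such that $|\phi|<\delta$, $t+\phi(t)\in I$ for $t\in I$, and $g(t+\phi(t))$ has infinite variation.
\end{lem}
\begin{proof}
By bisection, there are nested intervals $[a_i,b_i]\subset I$ of length $\ell2^{-i}$ with $|g(b_i)-g(a_i)|\ge c_02^{-i}$, where $c_0>0$. Let $t_*$ be their common point, and let $i_0$ be large.

For $i\ge i_0$, on $J_i=[t_*+1/(i+1),t_*+1/i]$, let $\sigma$ make $2^i$ round trips $t_*\to a_i\to b_i\to t_*$ at constant speed. On $[t_*+1/i_0,t_*+2/i_0]$, let it run linearly from $t_*$ to $t_*+2/i_0$. Elsewhere put $\sigma(t)=t$.

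The variation of $g\circ\sigma$ on each $J_i$ is at least $c_0$. The speed on $J_i$ is $2\ell i(i+1)$, so the $\beta$-H\"older seminorm of $\sigma$ there is at most $(2\ell i(i+1))^\beta(\ell2^{-i})^{1-\beta}$. This is bounded in $i$ for $\beta<1$. Since $\sigma=t_*$ at the endpoints of all $J_i$, the function $\phi(t)=\sigma(t)-t$ has the required properties.
\end{proof}

In the next two lemmas we fix a causal controller that settles. For $\nu\in\{0,1,\infty\}$, it is a controller for $\cP_\nu$. For $\nu=c$, it is the solution set of a continuous feedback $u=\alpha(x)$ with delays in $\cP_0$.

\begin{lem}\label{escape}
Let $W=W_\nu(K)$, and suppose $D_lK\subset W$ for all $l$. Let $(\pi,u,x)$ be a run with $\pi=h$ on $[a,\infty)$, where $a\ge h_j$. Suppose that $\gamma(t)=D_jx(t-h_j)$ is not constant modulo $W$ on the bounded interval $I=(a,b)$. Then there is a run that agrees with the given one on $[0,a]$, has delay $h$ on $[b,\infty)$, and has its state outside $K$ at some time $t\ge a$.
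\end{lem}
\begin{proof}
Suppose not. We prove that $\gamma$ is constant modulo $W$ on $I$. Note that $\gamma$ is absolutely continuous on $[a,b]$.

Consider all $\phi$ with compact support in $I$ and $t+\phi(t)\in I$ for $t\in I$, such that replacing $\pi_j$ by $\pi_j-\phi$ gives a delay $\pi^\phi$ in the class. By (C1), choose a run $(\pi^\phi,u^\phi,x^\phi)$ that agrees with the given one on $[0,a]$. Let $y=x^\phi-x$. Both runs settle, and by our supposition both stay in $K$ from time $a$ on. Hence $y$ takes values in $K$ and vanishes for $t\le a$ and for large $t$. Moreover,
\begin{align}\label{diff}
\dot y=Ay+w+B(u^\phi-u)+\sum_lD_ly(t-\pi_l^\phi(t)),\qquad w(t)=\gamma(t+\phi(t))-\gamma(t).
\end{align}
The last sum lies in $W$. Write $\cV,\cS,\cR$ for $\cV(K),\cS(K),\cR(K)$.

{\bf Step 1: smooth perturbations.} Since $W+\cB\subset\cS$, Lemma \ref{geo}(b) gives $\frac{d}{dt}[y]=\hat A[y]+[w]$. As $y$ has compact support,
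\[
\int_Ie^{-\hat At}[w(t)]\,dt=0.
\]
Take $\phi=\epsilon\psi$ with $\psi\in C_c^\infty(I)$, which is allowed for small $\epsilon$. As $\epsilon\to0$,
\[
w/\epsilon=\psi(t)\int_0^1\dot\gamma(t+s\epsilon\psi(t))\,ds\longrightarrow\psi\dot\gamma\quad\text{in }L^1(I),
\]
as one sees by approximating $\dot\gamma$ in $L^1$ by continuous functions. Since $\psi$ is arbitrary, $[\dot\gamma]=0$ almost everywhere. So $\gamma$ is constant modulo $\cS$, which finishes the case $\nu=\infty$.

In the other cases it follows that $[w]=0$, and hence $[y]=0$, for every allowed $\phi$. Let $Y$ be the span of all values of all these functions $y$. Then $Y\subset\cS\cap K$.

{\bf Step 2: nonsmooth perturbations.} Let $\xi$ be orthogonal to $Y+W+\cB$. By (\ref{diff}) and continuity,
\begin{align}\label{xi}
\xi^Tw(t)=-\xi^TAy(t)\quad\text{for all } t\in I\text{ and all }\phi.
\end{align}
We claim that $\xi^T\gamma$ is constant on $I$. For $\nu\in\{c,0\}$, (\ref{xi}) shows that $\xi^T\gamma(t+\phi(t))$ is absolutely continuous for every $\phi$, and Lemma \ref{rough} gives the claim.

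For $\nu=1$, we have $A^T\xi\in(\cB\cap K)^\perp=\cB^\perp+K^\perp$. Thus $\xi^TAy=\eta^Ty$ for some $\eta\perp\cB$. By (\ref{diff}), $\eta^Ty$ is $C^1$, and so is $\xi^Tw$. Let $\gamma$ be differentiable at $t_*\in I$, and choose $\phi$ equal to $\epsilon\max(0,t-t_*)$ near $t_*$. The one-sided derivatives of $\xi^Tw$ at $t_*$ are $0$ and $\epsilon\xi^T\dot\gamma(t_*)$. Hence $\xi^T\dot\gamma=0$ almost everywhere, as claimed.

It follows that $\xi^Tw=0$ for all $\phi$, so $\xi\perp AY$ by (\ref{xi}). Since $\xi$ was arbitrary,
\begin{align}\label{AY}
AY\subset Y+W+\cB,\qquad\gamma\text{ is constant modulo }Y+W+\cB.
\end{align}

For $\nu\in\{c,0\}$, (\ref{AY}) and Lemma \ref{geo}(a) give $Y+\cR\subset\cV$. Hence $Y\subset\cV\cap\cS=\cR$, and (\ref{AY}) finishes the case $\nu=0$.

For $\nu=1$, put $Z=Y+\cR+\cB\subset\cS$ and $Y'=\{p\in Z\cap K:Ap\in Z\}$. Then $\cR\subset Y'$. By (\ref{AY}), each element of $Y$ differs from an element of $Y'$ by an element of $\cB\cap K$. So $Z=Y'+\cB$ and $AY'\subset Y'+\cB$. Therefore $Y'\subset\cV\cap\cS=\cR$ and $Y\subset\cR+\cB$, and (\ref{AY}) finishes this case.

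{\bf Step 3: continuous feedback.} Let $\nu=c$. Since $Y\subset\cR=W$, (\ref{diff}) and continuity give
\[
w+Ay+B\big(\alpha(x+y)-\alpha(x)\big)\in\cR\quad\text{at every }t\in I.
\]
Let $t_*,s\in I$ with $|s-t_*|<\delta$. Take for $\phi$ the tent function on $[t_*-\epsilon,t_*+\epsilon]$ with $\phi(t_*)=s-t_*$. The delays agree up to $t_*-\epsilon$, so by (C1) we may have chosen the runs to agree up to that time. While $|y|\le1$, (\ref{diff}) bounds $\dot y$ on $I$ independently of $\epsilon$. Hence $y(t_*)\to0$ as $\epsilon\to0$, and $\gamma(s)-\gamma(t_*)\in\cR$. So $\gamma$ is constant modulo $W$.
\end{proof}

Call a time $s\ge0$ \emph{free} for a run if its delay equals $h$ on $[s+h_*,\infty)$.

\begin{lem}\label{round}
Suppose $s$ is free for a run and $x(s)\notin K_{k+1}$. Then some run that agrees with it on $[0,s]$ has a free time $s'\ge s+h_*$ at which its state is outside $K_k$.
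\end{lem}
\begin{proof}
For some $j$, $D_jx(s)\notin W_\nu(K_k)$. Since the run settles, $D_jx$ is not constant modulo $W_\nu(K_k)$ on some interval $(s_0,s_0+h_*)$ with $s_0\ge s$. Apply Lemma \ref{escape} with $K=K_k$, $a=s_0+h_j$ and $b=a+h_*$. Every time $s'\ge a$ is free for the resulting run.
\end{proof}

\begin{lem}\label{nec}
If for every initial function there is a settling controller of the kind fixed above, then $(\mathrm G_\nu)$ holds.
\end{lem}
\begin{proof}
Suppose $K_n\ne\R^n$, and take $x(0)\notin K_n=K_{n+1}$. Start from a run with $\pi\equiv h$ and $s_0=0$, and apply Lemma \ref{round} repeatedly with $k=n$. This gives times $s_i\to\infty$ and runs such that the $i$th run is outside $K_n$ at $s_i$ and agrees with all later runs on $[0,s_i]$. By (C2), their limit is a run. It does not settle, a contradiction.

So $K_n=\R^n$, and $\operatorname{im}D_j\subset W_\nu(\R^n)=\cS(\R^n)$ for all $j$. The space $\cS(\R^n)$ is $A$-invariant and contains $\cB$. Modulo this space, (\ref{sys}) is therefore a linear ordinary differential equation without input, and its nonzero solutions never vanish. Hence $\cS(\R^n)=\R^n$, which is controllability.
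\end{proof}

\begin{proof}[End of the proofs of Theorems \ref{main} and \ref{time}]
The closed-loop solutions in (ii) form a settling causal controller, so (ii)$\Rightarrow$(iii). Lemma \ref{nec} gives (iii)$\Rightarrow$(i).

For Theorem \ref{time}(b), we may assume that the controller settles. Restrict it to $\cP_0$ with all $h_j=\tau-\delta$, where $\delta$ is so small that $(r-1)(\tau-\delta)>T$. Start from $\pi\equiv h$ and $s=0$, and apply Lemma \ref{round} $r-1$ times. We get a run whose state is outside $K_0=\{0\}$ at a time later than $T$.
\end{proof}

The obstruction is also visible with smooth delays, as soon as uniform guarantees are required.

\begin{col}
Suppose $(\mathrm G_0)$ fails. Consider all $C^\infty$ delays with $|\pi_j-h_j|<\delta$. For some initial function, no causal controller for this class has both a common settling time and a common bound on $|u|$ for its runs.
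\end{col}
\begin{proof}
If $K_n=\R^n$, the last paragraph of the proof of Lemma \ref{nec} applies. Otherwise take $x(0)\notin K_n$, and suppose such a controller exists, with settling time $T$. Every sequence of runs has a subsequence along which $u$ converges weak-$*$ and $x$ converges locally uniformly. Consider all such limits for which the delays also converge locally uniformly, to an element of $\cP_0$. They solve (\ref{sys}) and vanish after $T$.

These limits satisfy (C1). Indeed, every delay in $\cP_0$ is a limit of smooth delays in the class. If $\pi^i\to\pi$ and $\pi'=\pi$ on $[0,t]$, join $\pi^i$ smoothly on $[t,t+1/i]$ to a smooth approximation of $\pi'$, continue the runs, and pass to a subsequence. Lemma \ref{round} does not use (C2). Finitely many applications of it give a limit that is nonzero after $T$, a contradiction.
\end{proof}

\subsection{Adaptive FnTSta by using 2PM}
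The threshold $\kappa^*$ depends on $L$, which may be unknown. The following rule uses neither $L$ nor $\bar\pi$.

\begin{thm}\label{adapt}
Consider a layered system, in particular (\ref{sys}) under $(\mathrm G_0)$. Apply (\ref{fb}) with
\begin{align}\label{rule}
\dot\kappa(t)=\min(1,|z(t)|),\qquad\kappa(0)=1.
\end{align}
For every $L$ and all delays satisfying Assumption \ref{as1}, $z=0$ is Lyapunov stable. In every solution, after a finite time $z$ vanishes and $\kappa$ is constant.
\end{thm}
\begin{proof}
Put $\kappa=1$ for $t\le0$. Solutions are global because $\kappa(t)\le1+t$. The stability argument of Theorem \ref{layered} did not use $\kappa\ge\kappa^*$, so it applies here. If $\kappa$ reaches $\kappa^*$, both phases of that proof apply as well. Suppose then that $\kappa<\kappa^*$ forever, so that $\int_0^\infty\min(1,|z|)\,dt<\infty$.

{\bf Phase I:} The set $\Omega=\{t\ge0:|z(t)|\ge1\}$ has finite measure. Let $Z(t)=\max(1,\sup_{s\le t}|z(s)|)$. As $\kappa$ is bounded, $|\dot z|\le C_1Z$ for a constant $C_1$. Thus, almost everywhere, $\dot Z\le C_1Z$ on $\Omega$ and $\dot Z=0$ off $\Omega$. So $Z$ and $\dot z$ are bounded, and Barbalat's lemma gives $z(t)\to0$.

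{\bf Phase II:} Now $\max_l\|V_l\|_t\to0$, so Phase II of Theorem \ref{layered} applies. Once $z\equiv0$, the gain is constant by (\ref{rule}).
\end{proof}

\subsection{Continuous feedback and more regular delays}
\begin{thm}\label{cont}
A continuous memoryless feedback giving FnTSta for (\ref{sys}) exists if and only if $(\mathrm G_c)$ holds.
\end{thm}

\begin{thm}\label{reg}
Let $\nu\in\{1,\infty\}$. A settling causal controller for $\cP_\nu$ exists for every initial function if and only if $(\mathrm G_\nu)$ holds.
\end{thm}

Necessity in both theorems is Lemma \ref{nec}. Sufficiency is proved in the Appendixes. The controllers for Theorem \ref{reg} use the measured delays and their derivatives, and are not claimed to be delay-free.

\begin{rem}
For $B=I$ we have $\cR(K)=K$. Then $(\mathrm G_c)$ says that every product of $n$ of the matrices $D_j$ is zero. In the basic model of \cite{Liu}, each coordinate depends on its own past with a coefficient $c_2$. For $c_2\ne0$, no continuous memoryless feedback can therefore replace the controller used there.
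\end{rem}

\section{Finite time pinning synchronization of complex networks with delays}\label{net}
\subsection{Model description}
We use the drive-response model of \cite{Liu}, with the coupling strengths absorbed into the weights:
\begin{align}
\dot x_i&=f(x_i)+\sum_{j=1}^Na_{ij}x_j+\sum_{j=1}^Nb_{ij}g(x_j(t-\pi_{ij}(t))),\nonumber\\
\dot y_i&=f(y_i)+\sum_{j=1}^Na_{ij}y_j+\sum_{j=1}^Nb_{ij}g(y_j(t-\pi_{ij}(t)))+u_i.\label{network}
\end{align}
Here $f$ and $g$ are globally Lipschitz, and the delays satisfy Assumption \ref{as1}. Only the pinned nodes are controlled, so $u_i\equiv0$ at all other nodes. The controller may read all errors $e_i=y_i-x_i$. Finite time outer synchronization (FnTOSyn) means FnTSta of the error system.

\subsection{FnTOSyn for linear nodes}
Let the nodes be scalar, with $f(x)=f_0x$ and $g(x)=x$. Let $\mathbf e_i$ be the standard basis vectors. The error system is (\ref{sys}) with $A=f_0I+(a_{ij})$, $D_{ij}=b_{ij}\mathbf e_i\mathbf e_j^T$, and $\cB$ spanned by the $\mathbf e_i$ of the pinned nodes. Thus $(\mathrm G_0)$ decides exactly which pinning sets allow FnTOSyn. Two cases are especially simple.

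\begin{col}\label{pin}
(a) Pinning only node $p$ allows FnTOSyn if and only if $(A,\mathbf e_p)$ is controllable and $b_{ij}=0$ for all $i\ne p$ and all $j$.

(b) Suppose some node is unpinned, and every unpinned node $j$ has $b_{ij}\ne0$ for some unpinned $i$, possibly $i=j$. Then FnTOSyn is impossible. For some initial error, no causal controller for $\cP_0$ settles.
\end{col}
\begin{proof}
For $m=1$, the bound $r\le m$ shows that $(\mathrm G_0)$ means controllability and $K_1=\R^N$. This is (a). In (b), $K_1\subset\cB$, so $W_0(K_1)=\cB=W_0(K_0)$. The recursion stops at $K_1\ne\R^N$.
\end{proof}

In particular, if every node has a delayed self-loop, then every node needs an actuator, however strong the instantaneous coupling is. For general delayed couplings, control at all nodes, as used in \cite{Liu}, cannot be avoided.

\subsection{FnTOSyn and adaptive FnTOSyn for nonlinear nodes}
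Partition the nodes into groups $\mathcal N_1,\dots,\mathcal N_r$. Within each group, draw an edge $j\to i$ when $a_{ij}\ne0$. Let $\mathcal N_{k,s}$ be the nodes of $\mathcal N_k$ at directed distance $s-1$ from its pinned nodes.

\begin{thm}\label{nonlin}
Suppose that:

(N1) The sets $\mathcal N_{k,s}$ cover $\mathcal N_k$, and for $s\ge2$ the submatrix of $(a_{ij})$ with rows $\mathcal N_{k,s}$ and columns $\mathcal N_{k,s-1}$ has full row rank.

(N2) For every unpinned $i\in\mathcal N_k$ and every $j\in\mathcal N_l$, we have $a_{ij}=0$ if $l<k$, and $b_{ij}=0$ if $l\le k$.

Then (\ref{fb}) with large constant $\kappa$ gives FnTOSyn for (\ref{network}). So does (\ref{fb}) with the rule (\ref{rule}), and its gain stays bounded. The adaptive controller uses only the sets $\mathcal N_{k,s}$ and the submatrices in (N1).
\end{thm}
\begin{proof}
Let $z_{k,s}$ collect the errors of the nodes in $\mathcal N_{k,s}$. Let $C_{k,s}$ be the Kronecker product of the submatrix in (N1) with the identity. Within its group, a node of $\mathcal N_{k,s}$ receives edges only from the $\mathcal N_{k,s'}$ with $s'\ge s-1$. Together with (N2) and the Lipschitz bounds, this gives (\ref{dbound}). Solutions exist as for (\ref{sys}), and Theorems \ref{layered} and \ref{adapt} apply.
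\end{proof}

For instance, a path of any length with two-way instantaneous links can be synchronized from one end, provided that all delayed links enter that end.

\section{Examples}\label{ex}
\subsection{A delayed loop without an actuator}
{\bf Example 1}: Consider
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1+x_4(t-\pi(t)),\qquad\dot x_4=x_2+x_3.
\]
No input acts directly on the delayed loop between $x_3$ and $x_4$. We find $K_1=\{x_4=0\}$ and $\cR(K_1)=\operatorname{span}(\mathbf e_1,\mathbf e_3-\mathbf e_2)$. The vector $\mathbf e_3$ lies in $\cR(K_1)+\cB$ but not in $\cR(K_1)$. So $(\mathrm G_0)$ holds with $r=2$, and $(\mathrm G_c)$ fails.

Layered coordinates are $z_1=(x_1,x_3)$ and $z_2=(x_2+x_3,x_4)$. A memoryless feedback gives FnTSta, and every such feedback is discontinuous. For delays in $[0,\tau]$, the infimum of the worst-case settling time on a ball is $\tau$.

\subsection{The four conditions are different}
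{\bf Example 2}: Take the chain $\dot x_1=u$, $\dot x_i=x_{i-1}$ for $2\le i\le n$, and add $x_n(t-\pi(t))$ to its last equation. For $n=1$, $(\mathrm G_0)$ holds and $(\mathrm G_c)$ fails. For $n\ge2$, we have $K_1=\{x_n=0\}$, $\cR(K_1)=\{0\}$, and
\[
W_0(K_1)=\operatorname{span}(\mathbf e_1),\qquad W_1(K_1)=\operatorname{span}(\mathbf e_1,\mathbf e_2),\qquad W_\infty(K_1)=\R^n.
\]
For $n=2$, $(\mathrm G_1)$ holds and $(\mathrm G_0)$ fails. Hence the H\"older exponent in Theorem \ref{main}(iii) cannot be raised to $1$. For $n\ge3$, $(\mathrm G_\infty)$ holds and $(\mathrm G_1)$ fails.

The obstruction concerns exact settling only. For $n=2$, put $s=x_1+3x_2$ and $u=-7x_1-12x_2$. Then
\[
\dot x_2=-3x_2+s+x_2(t-\pi(t)),\qquad\dot s=-4s+3x_2(t-\pi(t)).
\]
By diagonal dominance, this system is asymptotically stable for all delays satisfying Assumption \ref{as1}.

\section{Conclusion}\label{con}
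For linear systems with unknown, possibly nondifferentiable state delays, condition $(\mathrm G_0)$ decides whether finite time stabilization is possible. Whenever it is, a memoryless feedback suffices, one adaptive gain can tune it, and a large constant gain approaches the optimal worst-case settling time. Variants of the same recursion give exact conditions for continuous feedback and for Lipschitz and smooth delays.

Two questions remain open. One is whether the controllers of Theorem \ref{reg} can always be replaced by finite-dimensional delay-free ones. The other is the exact condition for delay classes between Lipschitz and smooth.

\section*{Appendix A: Sufficiency in Theorem \ref{cont}}
Under $(\mathrm G_c)$, the spaces $R_k=\cR(K_k)$ satisfy $D_jR_k\subset R_{k-1}$. Choose $F$ and coordinates as in Lemma \ref{normal}, and apply the preliminary feedback $Fx$. Each layer is then a controllable system, perturbed by a term $d_k$ that is linear in the present and delayed $z_l$ with $l>k$ only. Bring each layer to Brunovsk\'y form by a linear feedback transformation \cite{Wonham}. It becomes $\dot z_k=A_kz_k+B_kv_k+d_k$, with $(A_k,B_k)$ as in (\ref{lay}).

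Replace (\ref{fb}) by
\[
y_k=V_k^{-(\Gamma_k+I)}z_k,\qquad y_k^TP_ky_k=1,\qquad v_k=-V_kB_k^TP_ky_k,
\]
with $V_k=0$ and $v_k=0$ at $z_k=0$. This feedback is continuous and grows at most linearly, so solutions are global. Differentiating $y_k^TP_ky_k=1$ and using (\ref{P}) gives
\[
a\dot V_k\le-1+C\max(V_k^{-1},V_k^{-n})|d_k|,\qquad1\le a\le C.
\]
So there is $c>0$ such that $\dot V_k\le-c$ whenever $V_k>0$ and $|d_k|\le c\min(V_k,V_k^n)$.

Since $d_r=0$, the layer $z_r$ vanishes after a finite time. By Assumption \ref{as1}, $d_{r-1}$ then vanishes for large $t$, and we continue downwards. The same inequality keeps $V_k$ small when $V_k(0)$ and $\sup|d_k|$ are small. Downward induction gives Lyapunov stability. \hfill$\square$

\section*{Appendix B: Sufficiency in Theorem \ref{reg} for $\nu=1$}
Let $\tau=\max_jh_j+\delta$, $R_k=\cR(K_k)$ and $U_k=W_1(K_k)$. Then $R_n=U_n=\R^n$. Choose $F$ with $A_FR_k\subset R_k$ for all $k$. Using a basis adapted to the chain $U_k$, choose matrices $J,G,M$ with
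\[
I=J+BG+AM,\qquad JU_k\subset R_k,\qquad MU_k\subset\cB\cap K_k.
\]
Put $w(t)=\sum_jD_jx(t-\pi_j(t))$ and $\zeta=x+Mw$. Take $u=0$ on $[0,\tau]$. After that, $w$ is locally Lipschitz as long as $u$ is locally essentially bounded, and
\[
\dot\zeta=A\zeta+Jw+B(u+Gw)+M\dot w.
\]
The delays are bounded below by $h_*-\delta>0$, and $M\dot w\in\cB$. By the method of steps, for any locally bounded $b(t)\in\cB$ we can choose a nonanticipative, locally essentially bounded $u$ such that
\[
\dot\zeta=A_F\zeta+Jw+b.
\]

We construct times $t_k$ after which $\zeta\in R_k$ and $w\in U_k$, provided that $b\in\cB\cap R_k$ from then on. This holds for $t_n=\tau$. Given $t_k$, we have $x=\zeta-Mw\in K_k$ after $t_k$. Take $b=0$ on $[t_k,t_k+\tau]$. After $t_k+\tau$, (\ref{rec}) gives $w\in U_{k-1}$, and so $Jw\in R_{k-1}$.

The class of $\zeta$ in $R_k/R_{k-1}$ now obeys an unperturbed system. By Lemma \ref{geo}(a), it is controllable by $b\in\cB\cap R_k$. Steer it to zero in unit time, and put $t_{k-1}=t_k+\tau+1$. It stays zero if afterwards $b\in\cB\cap R_{k-1}$. Finally, $x\in K_0=\{0\}$ after $t_0$. \hfill$\square$

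\section*{Appendix C: Sufficiency in Theorem \ref{reg} for $\nu=\infty$}
Choose a maximal sequence of independent vectors $p_1,\dots,p_\ell$ such that
\[
p_i,\ D_1p_i,\dots,D_qp_i\in\cB+AE_{i-1},\qquad E_i=\operatorname{span}(p_1,\dots,p_i),\quad E_0=\{0\}.
\]
Let $S=\cB+AE_\ell$ and $K=\{x:D_jx\in S\text{ for all }j\}$. By maximality, $S\cap K\subset E_\ell$, so $\cS(K)\subset S$. Induction in (\ref{rec}) gives $K_k\subset K$ for all $k$. By $(\mathrm G_\infty)$, $K=\R^n$ and then $S=\R^n$. Hence $\ell=n$.

We can therefore write $I=AJ_0+BG_0$ and $D_j=AJ_j+BG_j$, where $J_jE_i\subset E_{i-1}$ for $0\le j\le q$. Define the operators
\[
\mathcal Jx=J_0\dot x-\sum_{j=1}^qJ_jx(t-\pi_j(t)),\qquad\mathcal Gx=G_0\dot x-\sum_{j=1}^qG_jx(t-\pi_j(t)).
\]
Then $\mathcal J^n=0$ on $C^n$ functions, and (\ref{sys}) reads
\begin{align}\label{flat}
A(x-\mathcal Jx)+B(u-\mathcal Gx)=0.
\end{align}

Let $\tau=\max_jh_j+\delta$, and let $x^0$ be the solution with $u=0$. Since the delays are smooth, $x^0$ is $C^{i+1}$ on $(i\tau,\infty)$ for every $i\ge0$. Take a smooth function $\psi$ equal to $0$ for $t\le n\tau+1$ and to $1$ for $t\ge n\tau+2$. Then $\omega=\psi\cdot(x^0-\mathcal Jx^0)$, extended by zero, is $C^n$. Put
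\[
x=x^0-\sum_{i=0}^{n-1}\mathcal J^i\omega,\qquad u=\mathcal Gx-(1-\psi)\mathcal Gx^0.
\]
Up to time $n\tau+1$, we have $x=x^0$ and $u=0$. Also $x-\mathcal Jx=(1-\psi)(x^0-\mathcal Jx^0)$. So the left side of (\ref{flat}) for $(x,u)$ is $1-\psi$ times that for $(x^0,0)$, and $(x,u)$ solves (\ref{sys}). The map $\pi\mapsto u$ is nonanticipative.

For $t\ge n\tau+2$ we have $x=\mathcal Jx$. Hence $x\in E_{n-1}$ from that time on, $x\in E_{n-2}$ after a further time $\tau$, and so on until $x\equiv0$. \hfill$\square$

\end{document}
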